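\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Exp}{\operatorname{\mathbb{E}}}
\renewcommand{\Pr}{\operatorname{\mathbb{P}}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\blkone}{\mathtt{black1}}
\newcommand{\blkzero}{\mathtt{black0}}
\DeclareMathOperator{\poly}{poly}

\title{Self-Stabilizing MIS with Few States and Few Moves:\\
The Worst Case of the 2-State and 3-State Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The 2-state MIS process of Giakkoupis and Ziccardi is a randomized parallel version of a self-stabilizing sequential algorithm in which every vertex changes color at most twice.
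We ask how many color changes, or \emph{moves}, the parallel process makes.
We answer this question for the process and for its 3-state variant, in the worst case over all graphs of maximum degree $\Delta$ and all initial states.
The expected number of moves, averaged over the vertices, is $(1+o(1))\ln\Delta/\ln\ln\Delta$ for the 2-state process, and twice that for the 3-state process.
A single vertex can move far more often: on $n$-vertex graphs its worst-case expected number of moves is $\min\{\Delta^{1/2},n^{1/3}\}$, up to $\poly(\log n)$ factors.

Counting moves also leads to the worst-case stabilization time.
For both processes it is $\min\{\Delta,n^{1/2}\}$, up to $\poly(\log n)$ factors.
If degrees are unrestricted, the lower bound holds even when all vertices are initially white.
The known bounds for the 2-state process were $O(\Delta\log n)$ and a recent lower bound of $n^{c}$, for some constant $c>0$ and specially chosen initial states.
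The 3-state process was conjectured to stabilize in $\poly(\log n)$ rounds on every graph.
\end{abstract}

\section{Introduction}

A maximal independent set (MIS) of a graph is a set of pairwise non-adjacent vertices such that every other vertex has a neighbor in the set.
An arbitrary set can be repaired into an MIS by a local rule.
Color the vertices of the set black and the others white.
Then, one vertex at a time, change the color of a black vertex that has a black neighbor, or of a white vertex that has none.
Whatever the order, this self-stabilizing algorithm stops after at most two color changes per vertex~\cite{SRR95,HHJS03}.
We call a color change a \emph{move}.

Giakkoupis and Ziccardi~\cite{GZ23} studied the parallel version of this rule, the \emph{2-state MIS process}, in which each eligible vertex moves with probability $1/2$ in every round.
They also defined a \emph{3-state MIS process}, which has two black states.
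Neither process uses identifiers or knowledge of the graph, and they run in very weak communication models.
It is shown in~\cite{GZ23} that the 2-state process stabilizes in $O(\Delta\log n)$ rounds w.h.p.\ on $n$-vertex graphs of maximum degree $\Delta$, and in $\poly(\log n)$ rounds on several graph families.
A $\poly(\log n)$ bound was conjectured there for both processes on all graphs.
Brinker, Emek and Louidor~\cite[Theorem~7.1]{BEL26} refuted the conjecture for the 2-state process, by constructing graphs and initial states on which it needs $n^c$ rounds, for some constant $c>0$.

These results count rounds.
We ask instead what becomes of the guarantee of the sequential algorithm: \emph{how many moves do the parallel processes make?}
Every move is a change of output, to which any application running on top of the MIS must react.
Since the processes can be slow, one might expect a typical vertex to move polynomially many times.
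We show that this never happens, and that this fact in turn limits how slow the processes can be.

\subsection{Our Contribution}

Throughout, $\Delta\geq 3$ is an upper bound on the degrees, and $\psi=\ln\Delta/\ln\ln\Delta$.
``With high probability'' (w.h.p.) means with probability $1-O(n^{-2})$.
In the 3-state process, a transition between the two black states is not a move; such transitions continue forever.

Our first result determines the average number of moves, including the leading constant.

\begin{theorem}\label{thm:avg}
Let $\kappa=1$ for the 2-state process and $\kappa=2$ for the 3-state process. The following hold, where $o(1)$ refers to $\Delta\to\infty$.
\begin{enumerate}[(a)]
\item On any graph $G=(V,E)$ of maximum degree at most $\Delta$, and from any initial states, the expected total number of moves is at most $(\kappa+o(1))\,\psi\,|V|$.
\item There is such a graph on which, if all vertices are initially white, the expected total number of moves is at least $(\kappa-o(1))\,\psi\,|V|$.
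\end{enumerate}
\end{theorem}

From Theorem~\ref{thm:avg} we derive a bound of roughly $\sqrt n$ on the stabilization time, where the bound of~\cite{GZ23} gives $O(n\log n)$.
We then show that $1/2$ is the right exponent.

\begin{theorem}\label{thm:time}
The following hold for each of the two processes.
\begin{enumerate}[(a)]
\item On any $n$-vertex graph of maximum degree at most $\Delta$, and from any initial states, each vertex stabilizes in $O(\min\{\Delta,\sqrt{n\psi}\})$ rounds in expectation. The process stabilizes in $O(\min\{\Delta,\sqrt{n\psi}\}\cdot\log n)$ rounds w.h.p.
\item For all $n>\Delta$, there are such a graph and initial states for which the stabilization time is $\Omega(\min\{\Delta/\log^{16}\Delta,\ \sqrt n/\log^{8}n\})$ w.h.p.
\item For all $n\geq 2$, there is an $n$-vertex graph on which the stabilization time is $\Omega(\sqrt n/\log^{9}n)$ w.h.p.\ when all vertices are initially white.
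\end{enumerate}
\end{theorem}

Thus the $O(\Delta\log n)$ bound is tight up to logarithmic factors for $\Delta\leq\sqrt n$, and larger degrees cause essentially no further slowdown.
Parts (b) and (c) refute the conjecture of~\cite{GZ23} for the 3-state process.
Part (c) shows that slow stabilization needs no adversarial initialization.

A third exponent appears when we count the moves of one vertex.

\begin{theorem}\label{thm:single}
The following hold for each of the two processes.
\begin{enumerate}[(a)]
\item On any $n$-vertex graph of maximum degree at most $\Delta$, and from any initial states, each vertex makes $O(\min\{\sqrt\Delta,\,(n\psi)^{1/3}\})$ moves in expectation.
\item For all $n>\Delta$, there are such a graph, initial states, and a vertex whose expected number of moves is $\Omega(\min\{\sqrt\Delta/\log^{11}\Delta,\ n^{1/3}/\log^{8}n\})$.
\end{enumerate}
\end{theorem}

We do not determine the exact logarithmic factors in Theorems~\ref{thm:time} and~\ref{thm:single}.

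\subsection{Analysis Overview and Techniques}

Call a vertex \emph{free} if it and all its neighbors are white.
The vertices that are free at a given time hold a contest, in which each draws a geometric lifetime and the local maxima join the MIS.
This resembles one phase of Luby's algorithm~\cite{Luby86,ABI86}, with ranks compared bit by bit as in~\cite{MRSZ11,EW13}.
The difficulty is that the contestants may be a tiny part of the non-stable vertices.

Our upper bounds make no attempt to control who the contestants are.
A contestant with $d$ contestants in its closed neighborhood wins with probability about $1/d$, and we charge $1/d$ to each vertex of that neighborhood that still has no winner next to it.
We show that every vertex is charged at most $4$ in expectation over the whole execution.
Suppose now that $v$ takes part in $k$ contests, with $d_1,\ldots,d_k$ contestants in its closed neighborhood.
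Those of the $(i+1)$-th contest were all charged by $v$ in the $i$-th, so $v$ issues a total charge of at least $\sum_i d_{i+1}/d_i$.
The product of these ratios is at least $1/(\Delta+1)$, so their sum is large once $k$ noticeably exceeds $\psi$.
This bounds the number of moves.
Consequently, in a long execution most contests are small, and small contests are easy to win.
Balancing these two effects gives the exponents $1/2$ and $1/3$.

For the lower bound on the stabilization time, we arrange about $\sqrt n$ cliques of about $\sqrt n$ vertices in a sequence, and let a wave of contests travel along it.
The black vertices of the current clique keep the distant cliques from becoming free, through sparse random edges.
A clique has at most one winner, which is adjacent to very few vertices of each distant clique.
Each clique is split into logarithmically many blocks, and the first block to become free carries the wave.
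This redundancy makes the timing reliable at a poly-logarithmic cost.

\paragraph{Roadmap.}
Section~\ref{sec:def} defines the processes.
Section~\ref{sec:ub} proves part (a) of all three theorems.
Section~\ref{sec:nested} proves Theorem~\ref{thm:avg}(b), and Section~\ref{sec:layered} proves the remaining lower bounds.
Appendix~\ref{app:proofs} contains two probability estimates, and Appendix~\ref{app:related} discusses other related work.

\paragraph{Notation.}
We write $N(u)$ for the set of neighbors of $u$, and $N^+(u)=N(u)\cup\{u\}$.
For a vertex set $S$, we let $N^+(S)=\bigcup_{u\in S}N^+(u)$.
\emph{Time $t$} is the end of round $t$, and $\log$ is the binary logarithm.

\section{The Two Processes}\label{sec:def}

A vertex $u$ is \emph{\textbf{free}} if $N^+(u)$ contains no black vertex.
In both processes the initial states are arbitrary, and all vertices are updated in parallel.

\begin{definition}[2-State MIS Process~\cite{GZ23}]
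Each vertex is black or white.
In each round, every free vertex and every black vertex with a black neighbor takes a uniformly random color.
The other vertices keep their color.
\end{definition}

\begin{definition}[3-State MIS Process~\cite{GZ23}]
Each vertex is white or is in one of the two black states $\blkone,\blkzero$.
In each round, every $\blkzero$ vertex with a $\blkone$ neighbor becomes white.
All other black vertices and all free vertices take a uniformly random black state.
The remaining vertices stay white.
\end{definition}

A black vertex with no black neighbor is \emph{\textbf{stable}}, and so are its neighbors.
A stable vertex remains stable and never moves again.
The \emph{\textbf{stabilization time}} $T_u$ of $u$ is the first time at which $u$ is stable, and that of the process is $\max_uT_u$.
We let $M_u$ be the total number of moves of $u$.
To treat the processes together, we set $\sigma=0$ for the 2-state process and $\sigma=1$ for the 3-state process, so that $\kappa=1+\sigma$.

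\subsection{Basic Properties}

Let $F_t$ be the set of free vertices at time $t$.
We say that each $v\in F_t$ makes an \emph{\textbf{attempt}} at time $t$, and we let $k_v$ be the total number of attempts of $v$.
A move from white to black requires an attempt, and each attempt produces one with probability $\kappa/2$.
Since the two kinds of moves alternate,
\begin{equation}\label{eq:moves}
\kappa\Exp[k_v]-1\leq \Exp[M_v]\leq\kappa\Exp[k_v]+1 .
\end{equation}

We give each attempt its own infinite sequence of fair bits.
For an attempt of $v$ at time $t$, the $i$-th bit supplies the random choice of $v$ in round $t+i$, up to the first time after $t$ at which $v$ is white.
The value $1$ stands for black in the 2-state process, and for $\blkone$ in the 3-state process.
Initially black vertices also get a sequence each.
Let $\FF_t$ be the $\sigma$-algebra generated by the sequences of the initially black vertices and of all attempts before time $t$.
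It determines all states up to time $t$.

For $v\in F_t$, let $X_t(v)$ be the number of leading ones in the sequence of its attempt, and call $\ell_t(v)=X_t(v)+\sigma$ the \emph{\textbf{lifetime}} of the attempt.
Given $\FF_t$, the variables $X_t(v)$ are independent, with $\Pr[X_t(v)\geq i]=2^{-i}$.
We say that $v$ \emph{\textbf{wins}} at time $t$ if $X_t(v)\geq1$ and $X_t(v)>X_t(w)$ for all $w\in N(v)\cap F_t$.

\begin{lemma}\label{lem:basic}
Let $v\in F_t$.
\begin{enumerate}[(a)]
\item Vertex $v$ is black at times $t+1,\ldots,t+\ell_t(v)$.
\item If some $w\in N(v)\cap F_t$ has $\ell_t(w)>\ell_t(v)$, then $v$ is white at time $t+\ell_t(v)+1$.
\item If $v$ wins at time $t$, then it is black at all later times.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is immediate from the rules.
For (b), consider time $t+\ell_t(v)$.
In the 2-state process, $v$ is then either free or black with the black neighbor $w$, and its next bit is $0$.
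In the 3-state process, $v$ is then $\blkzero$ and $w$ is $\blkone$.

For (c), a neighbor outside $F_t$ is white at times $t$ and $t+1$.
A neighbor $w\in F_t$ is white at time $t+\ell_t(w)+1\leq t+\ell_t(v)$, by (b).
A white neighbor stays white while $v$ is black, so by (a), $v$ is stable at time $t+\ell_t(v)$.
\end{proof}

\section{Upper Bounds for General Graphs}\label{sec:ub}

Fix an $n$-vertex graph of maximum degree at most $\Delta$, and arbitrary initial states. Let
\[
d_t(u)=|N^+(u)\cap F_t|
\qquad\text{and}\qquad
\mu_t(u)=\sum_{v\in N^+(u)\cap F_t}\frac1{d_t(v)} .
\]
Bounding each denominator gives
\begin{equation}\label{eq:mu}
d_t(u)\leq\mu_t(u)\cdot\min\{|F_t|,\,\Delta+1\}.
\end{equation}

\subsection{The Total Charge of a Vertex}

The first lemma is a counterpart of~\cite[Lemma~7]{GZ23}, which gives a success probability of order $\min\{1,\mu\}$.
We need the failure probability to decay as $1/\mu$ when $\mu$ is large.

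\begin{lemma}\label{lem:win}
Given $\FF_t$, the probability that no vertex of $N^+(u)$ wins at time $t$ is at most $1/(1+\mu_t(u)/4)$.
\end{lemma}
\begin{proof}
We omit the index $t$, and assume $\mu=\mu(u)>0$.
For $v\in N^+(u)\cap F$ let $Y(v)=d(v)2^{-X(v)}$, and let $v^*$ minimize $Y$, with ties broken by a fixed order.

Condition on $v^*=v$ and $X(v)=i$.
This imposes only separate upper bounds on the other variables $X(w)$.
Hence each free neighbor $w$ of $v$ has $X(w)\geq i$ with conditional probability at most $2^{-i}$.
It follows that $v$ fails to win with conditional probability at most $\min\{1,Y(v)\}$; this is also true for $i=0$, when $Y(v)\geq1$.

For $0<\theta<1$ we have $\Pr[Y(v)\leq\theta]=2^{-\lceil\log(d(v)/\theta)\rceil}\geq\theta/(2d(v))$, and thus $\Pr[Y(v^*)>\theta]\leq e^{-\theta\mu/2}$.
So the probability in the statement is at most
\[
\Exp[\min\{1,Y(v^*)\}]\leq\int_0^1e^{-\theta\mu/2}\,d\theta=\frac{1-e^{-\mu/2}}{\mu/2}\leq\frac1{1+\mu/4},
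\]
where the last step uses $e^{-x}\geq(2-x)/(2+x)$ for $x\geq0$.
\end{proof}

Let $\tau_u$ be the first time at which a vertex of $N^+(u)$ wins, with $\tau_u=\infty$ if there is none.
By Lemma~\ref{lem:basic}(c), $u$ is never free after time $\tau_u$.
The \emph{\textbf{charge}} of $u$ is
\[
\Lambda_u=\sum_{t<\tau_u}\mu_t(u).
\]

\begin{lemma}\label{lem:charge}
For every vertex $u$, $\Exp[\Lambda_u]\leq4$.
\end{lemma}
\begin{proof}
Let $f_t$ be the conditional probability in Lemma~\ref{lem:win}, so $\mu_t(u)f_t\leq4(1-f_t)$.
Both $\mu_t(u)$ and the event $\tau_u\geq t$ are determined by $\FF_t$. Therefore
\[
\Exp[\mu_t(u)\one_{\tau_u>t}]=\Exp[\mu_t(u)f_t\one_{\tau_u\geq t}]\leq4\Exp[(1-f_t)\one_{\tau_u\geq t}]=4\Pr[\tau_u=t].
\]
Summing over $t$ proves the lemma.
\end{proof}

\subsection{The Number of Moves}

Let $Q=\sum_vk_v=\sum_t|F_t|$ be the total number of attempts.
The next lemma and~\eqref{eq:moves} imply Theorem~\ref{thm:avg}(a).

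\begin{lemma}\label{lem:work}
For every $\beta\geq1$,
\[
\Exp[Q]\leq n\left(1+\frac{\ln(\Delta+1)+4\beta}{1+\ln\beta}\right).
\]
In particular, $\Exp[Q]\leq(1+o(1))\,n\psi$.
\end{lemma}
\begin{proof}
Let $t_1<t_2<\cdots$ be the times of the attempts of a vertex $v$, and let $r_i(v)=d_{t_{i+1}}(v)/d_{t_i}(v)$ for $i<k_v$.
Every $u\in N^+(v)\cap F_{t_{i+1}}$ has $\tau_u\geq t_{i+1}>t_i$. Hence
\begin{equation}\label{eq:double}
\sum_u\Lambda_u=\sum_t\sum_{v\in F_t}\frac{|\{u\in N^+(v)\colon\tau_u>t\}|}{d_t(v)}\geq\sum_v\sum_{i<k_v}r_i(v).
\end{equation}
For all $r>0$ we have $\beta r\geq1+\ln\beta+\ln r$.
Also, every partial sum of the terms $\ln r_i(v)$ telescopes and is at least $-\ln(\Delta+1)$. It follows that
\[
\beta\sum_{i<k_v}r_i(v)\geq(k_v-1)(1+\ln\beta)-\ln(\Delta+1).
\]
Summing over $v$ and applying~\eqref{eq:double} and Lemma~\ref{lem:charge} gives the first claim.
For the second, take $\beta=\sqrt{\ln\Delta}$ if $\Delta$ is bounded, and $\beta=\psi$ otherwise.
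\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}(a)]
If $u\in F_t$ then $\mu_t(u)\geq1/d_t(u)$, so~\eqref{eq:mu} gives
\[
1\leq\mu_t(u)^2\cdot\min\{|F_t|,\,\Delta+1\}.
\]
All attempts of $u$ except at most one occur before time $\tau_u$. Therefore
\[
k_u-1\leq\sqrt{\Delta+1}\cdot\Lambda_u
\qquad\text{and}\qquad
k_u-1\leq\sum_{t<\tau_u}\mu_t(u)^{2/3}|F_t|^{1/3}.
\]
By H\"older's inequality, the last sum has expectation at most $\Exp[\Lambda_u]^{2/3}\Exp[Q]^{1/3}$.
The claim follows from Lemmas~\ref{lem:charge} and~\ref{lem:work}, and~\eqref{eq:moves}.
\end{proof}

\subsection{The Stabilization Time}

\begin{proof}[Proof of Theorem~\ref{thm:time}(a)]
For $v\in F_t$, let $s_t(v)$ be the least $i\geq1$ such that $v$ is white or stable at time $t+i$.
We claim that
\[
\Pr[s_t(v)>i\mid\FF_t]\leq(3/4)^{i-1}.
\]
Indeed, if $s_t(v)>i$, then at time $t+i$ vertex $v$ is black and has a black neighbor $w$.
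In the 2-state process, $v$ becomes white in the next round with probability $1/2$.
In the 3-state process, note that $w$ was white at time $t$ and has not been free since time $t+1$, so $w$ also uses the bits of an attempt at time $t$.
Given $\FF_t$ and all colors up to time $t+i$, the black states of $v$ and $w$ are thus independent and uniform, and $v$ becomes white with probability at least $1/4$.

Fix $u$, and let $s_t$ be the maximum of $s_t(v)$ over $v\in N^+(u)\cap F_t$, or $0$ if this set is empty.
Since $s_t^2\leq\sum_vs_t(v)^2$, we have $\Exp[s_t\mid\FF_t]\leq c\sqrt{d_t(u)}$ for a constant $c$.
Similarly, let $s$ be the first time by which every initially black vertex of $N^+(u)$ has been white or stable.
Then $\Exp[s]\leq c\sqrt{|N^+(u)|}$.

Whenever $u$ is not stable, either it is free or $N^+(u)$ contains a non-stable black vertex.
So each time before $\tau_u$ at which $u$ is not stable lies in $[0,s)$, or in $[t,t+s_t)$ for some $t<\tau_u$.
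Moreover, if $\tau_u$ is finite, then $u$ is stable at time $\tau_u+s_{\tau_u}$, by Lemma~\ref{lem:basic}(c).
Thus $T_u\leq s+\sum_ts_t\one_{\tau_u\geq t}$.
Since $\FF_t$ determines whether $\tau_u\geq t$, we obtain
\[
\Exp[T_u]\leq2c\sqrt{|N^+(u)|}+c\Exp\Big[\sum_{t<\tau_u}\sqrt{d_t(u)}\Big].
\]
By~\eqref{eq:mu} and $\sqrt{d_t(u)}\leq d_t(u)$, the last expectation is at most $(\Delta+1)\Exp[\Lambda_u]$.
By~\eqref{eq:mu} and the Cauchy--Schwarz inequality, it is also at most $\sqrt{\Exp[\Lambda_u]\Exp[Q]}$.
Hence $\Exp[T_u]\leq B$ for an integer $B=O(\min\{\Delta,\sqrt{n\psi}\})$.

This holds for all initial states, so Markov's inequality, applied to consecutive periods of $2B$ rounds, gives $\Pr[T_u>2iB]\leq2^{-i}$.
We take $i=\lceil3\log n\rceil$ and a union bound over $u$.
\end{proof}

\section{A Lower Bound for the Total Number of Moves}\label{sec:nested}

For a set $S\subseteq F_t$, let $\ell_t(S)=\max_{v\in S}\ell_t(v)$.
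For disjoint non-empty $S,S'\subseteq F_t$,
\begin{equation}\label{eq:max}
\Pr[\ell_t(S)\geq\ell_t(S')\mid\FF_t]\leq\frac{2|S|}{|S|+|S'|}.
\end{equation}
This is because a given one of $z$ lifetimes is a maximum with probability
$\sum_{i\geq1}2^{-i}(1-2^{-i})^{z-1}\leq2\int_0^1(1-y)^{z-1}dy=2/z$.

\begin{proof}[Proof of Theorem~\ref{thm:avg}(b)]
For a large integer $k$, let $a=\lceil\ln k\rceil$ and $b=ka^2$.
Let $G_0$ be a single vertex, called a \emph{leaf}.
Let $G_i$ consist of $b-a$ disjoint copies of $G_{i-1}$ and a clique on $ab^{i-1}$ vertices, the \emph{root}, which is completely joined to all the copies.
Then $G_i$ has $b^i$ vertices, and a fraction $(1-a/b)^k\geq1-1/a$ of the vertices of $G_k$ are leaves.
We use $G_k$ for the largest $k$ with $b^k\leq\Delta$, so $k=(1+o(1))\psi$.
By~\eqref{eq:moves}, it suffices to show that each leaf $x$ makes at least $(1-o(1))k$ attempts with probability $1-o(1)$.

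Let $U_i$ be the vertex set of the copy of $G_i$ that contains $x$, and let $R_i$ be its root, with $R_0=\{x\}$.
Each vertex of $R_i$ has the closed neighborhood $U_i\cup R_{i+1}\cup\dots\cup R_k=N^+(U_i)$.
So if one vertex of $R_i$ is free, then all of $U_i$ is free.
The \emph{height} of an attempt of $x$ at time $t$ is the largest $i$ with $R_i\subseteq F_t$.
The attempt at time $0$ has height $k$.

Consider an attempt of height $i\geq2$ at time $t$, and the events
\[
\EE\colon\ \ell_t(U_i\setminus R_i)>\ell_t(R_i)>\ell_t(R_{i-1}\cup U_{i-2}),
\qquad\qquad
\EE'\colon\ \ell_t(R_i)>\ell_t(U_{i-1}).
\]
By~\eqref{eq:max}, given $\FF_t$, they fail with probability at most $2a/b+4/b\leq6/(ka)$ and at most $2/a$, respectively.

Suppose that $\EE$ holds, and let $t'=t+\ell_t(R_i)+1$.
The set $R_i$ contains a black vertex at all times strictly between $t$ and $t'$, so no vertex of $N^+(U_i)$ is free at those times.
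The roots $R_{i+1},\ldots,R_k$ are white and not free at time $t$, so they are still white at time $t'$.
By Lemma~\ref{lem:basic}(b), the set $R_i\cup R_{i-1}\cup U_{i-2}$ is also white at time $t'$.
Hence $x$ makes its next attempt at time $t'$, with height at least $i-2$.
If $\EE'$ holds too, then $U_{i-1}$ is white at time $t'$, and the height is at least $i-1$.

We follow the first $J=\lfloor k-k/\sqrt a\rfloor-2$ attempts of $x$, stopping early if $\EE$ fails or the height drops below $2$.
The probability that $\EE$ ever fails is at most $6/a$.
By Markov's inequality, the probability that $\EE'$ fails more than $k/\sqrt a$ times is at most $2/\sqrt a$.
If neither happens, the height stays at least $k-J-k/\sqrt a\geq2$, and $x$ makes at least $J$ attempts.
\end{proof}

\section{The Two Processes on Layered Graphs}\label{sec:layered}

We first define a random graph, and list the properties that we need from the graph and the lifetimes.
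We then show, by a deterministic argument, that these properties produce a long wave.
Finally, we derive the lower bounds of Theorems~\ref{thm:time} and~\ref{thm:single}.

\subsection{Layered Graphs and Good Outcomes}

Let $K$ be a large integer, and let $\lambda$ be the smallest power of two that is at least $c_0\ln K$, for a large constant $c_0$.
Let $m$ be a power of two with $2^{32}K\lambda^{15}\leq m\leq K^3$.
Define integers $\delta<D<h$ and probabilities $p,q$ by
\[
2^\delta=2^{10}\lambda^4,\qquad 2^D=2^{13}\lambda^6,\qquad 2^h=\frac m{\lambda2^D},\qquad q=\frac{\lambda2^\delta}m,\qquad p=\frac{\lambda2^D}m .
\]
Note that $h\leq3\log K\leq\lambda-2$.

\begin{definition}[Layered Graph]
The random graph $H$ has $K$ \emph{layers} $L_1,\ldots,L_K$.
Each layer is a clique, and is divided into $\lambda$ \emph{blocks} of $m$ vertices.
The remaining edges come from the following independent choices.
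\begin{itemize}
\item For each $v\in L_j$ and each block $C\subseteq L_{j+1}$, with probability $q$, vertex $v$ is \emph{joined to} $C$, that is, it is adjacent to all vertices of $C$.
\item Each pair $u\in L_i$, $v\in L_j$ with $|i-j|\geq2$ is an edge with probability $p$.
\end{itemize}
In addition, each vertex is \emph{marked} independently, with a prescribed probability of at most $1/4$.
\end{definition}

Marks are used only in Section~\ref{sec:probes}; until then their probability may be taken to be $0$.

We run the process on a graph that contains $H$ as an induced subgraph.
We say that $H$ is \emph{\textbf{primed}} at time $t_1$ if all its vertices are white, and those that make an attempt at time $t_1$ are exactly the vertices of $L_1$.
We will explain how to arrange this in each application.
We draw in advance the bit sequences for the first, second, and later attempts that each vertex makes from time $t_1$ on.
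This does not change the distribution of the process.
Let $\ell(v)$ be the lifetime drawn for the first such attempt of $v$.
Define
\[
Z=\{v\in V(H)\colon\ell(v)\geq h\},
\qquad
S_j=\bigcup_{i\leq j-2}\big\{v\in L_i\colon\ell(v)\geq\min\{h,(j-i)\delta\}\big\}.
\]
We will not track the vertices of $Z$ after the wave has passed them.
The set $S_j$ contains the vertices of old layers that may still be black when the wave reaches $L_j$.
A vertex of $L_j$ is \emph{\textbf{clear}} if it is unmarked and has no neighbor in $S_j$.
It is \emph{\textbf{$u$-clear}} if it is unmarked and has no neighbor in $S_j\setminus\{u\}$.

\begin{definition}[Good Outcomes]
The outcome of the edges, marks and lifetimes is \emph{good} if the following hold for every $j$ and every block $C\subseteq L_j$.
\begin{enumerate}[(G1)]
\item Some clear vertex $v\in C$ has $\ell(v)\geq h+D$.
\item If $j<K$, then for each block of $L_{j+1}$, some clear vertex $v\in C$ with $\ell(v)\geq\delta$ is joined to it.
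\item If $j<K$, then there is a block of $L_{j+1}$ to which no $v\in L_j$ with $\ell(v)\geq D$ is joined.
\item Each $u\in L_i$ with $|i-j|\geq2$ has a $u$-clear neighbor $v\in C$ with $\ell(v)\geq D$.
\item The maximum degree of $H$ is at most $4\lambda m$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:good}
The outcome is good with probability at least $1-K^{-10}$.
\end{lemma}

The proof is in Appendix~\ref{app:good}.

\subsection{Waves}

\begin{definition}[Wave]
Suppose that $H$ is primed at time $t_1$.
A \emph{wave of length $j$} consists of times $t_1<\dots<t_j$ and blocks $C_i\subseteq L_i$, $i\leq j$, with the following properties.
\begin{enumerate}[(W1)]
\item For each $i<j$, we have $\delta<t_{i+1}-t_i\leq D$.
\item For each $i\leq j$, every vertex of $H$ that is black at time $t_i$ lies in $S_i$ or in $L_{i-1}\setminus N^+(C_i)$, where $L_0=\emptyset$.
\item If $v\in L_i$ makes an attempt at a time $t\in[t_1,t_j]$, then $i\leq j$, and either $t=t_i$, or $t>t_i$ and $v\in Z$.
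\end{enumerate}
The wave is \emph{undisturbed} if, for each $i\leq j$, no unmarked vertex of $L_i$ has a black neighbor outside $H$ at time $t_i$.
\end{definition}

Time $t_1$ and any block of $L_1$ form a wave of length $1$.
We will often use the following consequence of (W2):
\begin{equation}\label{eq:free}
\text{a vertex of $C_i$ is free at time $t_i$, unless it has a black neighbor in $S_i$ or outside $H$.}
\end{equation}

\begin{lemma}\label{lem:wave}
If the outcome is good, then every undisturbed wave of length $j<K$ extends to a wave of length $j+1$.
Here $t_{j+1}$ is the first time after $t_j$ at which some block of $L_{j+1}$ has no black neighbor in $L_j$, and $C_{j+1}$ is such a block.
\end{lemma}
\begin{proof}
Let $i\leq j$.
By (W3), an attempt of $v\in L_i$ at time $t_i$ has lifetime $\ell(v)$.
By~\eqref{eq:free}, all clear vertices of $C_i$ make such an attempt, including the one from (G1).
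Since $L_i$ is a clique, parts (a) and (b) of Lemma~\ref{lem:basic} give the following two facts.
\begin{enumerate}[(i)]
\item No vertex of $L_i$ is free during $(t_i,\,t_i+h+D]$.
\item If $v\in L_i\setminus Z$ is black at a time $t\geq t_1$, and has made no attempt in $[t_1,t)$ other than at time $t_i$, then $t\leq t_i+\ell(v)$.
\end{enumerate}

\emph{Property (W1).}
By (G2), every block of $L_{j+1}$ has a black neighbor in $L_j$ throughout $(t_j,\,t_j+\delta]$, so $t_{j+1}>t_j+\delta$.
By (i), (ii) and $h>D$, every vertex $v\in L_j$ that is black at time $t_j+D$ has $\ell(v)\geq D$.
So (G3) gives $t_{j+1}\leq t_j+D$.

\emph{Property (W3).}
Let $I=(t_j,t_{j+1}]$.
By the definition of $t_{j+1}$, no vertex of $L_{j+1}$ is free in $I$ before time $t_{j+1}$.
It remains to show that $u\in L_i$ is not free during $I$ if $i\geq j+2$, or if $i\leq j$ and $u\notin Z$.
If $i\leq j$ and $t_j<t_i+h$, this follows from (i).
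This case includes $i\in\{j-1,j\}$, because $h>D$.
In all other cases $|i-j|\geq2$, and $u$ is white at time $t_j$, either by (ii) or because it has made no attempt.
By~\eqref{eq:free}, the $u$-clear neighbor $v\in C_j$ from (G4) is then free at time $t_j$.
So $v$ is black throughout $I$, and $u$ is not free.

\emph{Property (W2).}
Let $v\in L_i$ be black at time $t_{j+1}$.
By (W3), which now holds up to that time, $i\leq j$.
If $i=j$, then $v\notin N^+(C_{j+1})$ by the choice of $C_{j+1}$.
If $i<j$, then either $v\in Z$, or (ii) gives $\ell(v)\geq t_{j+1}-t_i\geq(j+1-i)\delta$.
In both cases $v\in S_{j+1}$.
\end{proof}

\subsection{Lower Bounds for the Stabilization Time}

In this subsection we take the smallest admissible $m$, so $m=\Theta(K\lambda^{15})$.
Then $H$ has $n_H=\Theta(K^2\lambda^{16})$ vertices, and (G5) bounds its degrees by $O(K\lambda^{16})$.
Suppose that the outcome is good, and that no neighbor of $L_1$ is black at time $t_1$, and no outside neighbor of $H$ is black after time $t_1$.
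Then every wave is undisturbed, and Lemma~\ref{lem:wave} gives a wave of length $K$.
By (G1) and~\eqref{eq:free}, some vertex is free at time $t_K>t_1+K$, so the process has not stabilized by then.

\begin{proof}[Proof of Theorem~\ref{thm:time}(b)]
We run the process on $H$ alone, and prime it artificially: all vertices are white at time $t_1$, and only $L_1$ is treated as free in the next round.
From time $t_1+1$ on, this is the true process, started from random states.
By Lemma~\ref{lem:good} and averaging, we can fix the graph and the states at time $t_1+1$ so that the outcome is good with conditional probability at least $1-K^{-10}\geq1-n_H^{-3}$.
This graph satisfies (G5), and from these states the process needs at least $K$ rounds with that probability.

Choose $K=\Theta(\min\{\Delta/\log^{16}\Delta,\ \sqrt n/\log^8n\})$ such that $4\lambda m\leq\Delta$ and $n_H\leq n$.
(If the minimum is bounded by a constant, the claim is trivial.)
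Take $z=\lfloor n/n_H\rfloor$ disjoint copies of the graph, and add isolated vertices to reach $n$ vertices.
The probability that all copies stabilize in fewer than $K$ rounds is at most $n_H^{-3z}\leq(zn_H)^{-3}\leq8n^{-3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}(c)]
Fix a graph $H$ for which the outcome is good with conditional probability at least $1/2$, and let $r=\lceil\log n_H\rceil$.
Add a clique $Y=Y_0\cup Y_1\cup Y_2$, whose three parts have $2^r$ vertices each.
Join $Y_0$ completely to $L_1$, and $Y_1$ completely to $L_2\cup\dots\cup L_K$.

All vertices make an attempt at time $0$.
Consider the event that each $Y_i$ contains a vertex $y_i$ with $X_0(y_i)=r+i$, and all other vertices $v$ of the graph have $X_0(v)<r$.
Its probability is
\[
(1-2^{-r})^{n_H}\cdot\prod_{i=0}^2 2^{-i-1}(1-2^{-r})^{2^r-1}\geq2^{-8}e^{-3}.
\]
Suppose that it occurs, and let $t_1=r+\sigma+1$.
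We apply Lemma~\ref{lem:basic}.
Vertex $y_2$ wins, so no vertex of $Y$ is ever free again.
Vertex $y_0$ is black exactly at times $1,\ldots,t_1-1$, and $y_1$ exactly at times $1,\ldots,t_1$.
Every other vertex is white by time $t_1-1$, and is not free at times $1,\ldots,t_1-1$.
Thus $H$ is primed at time $t_1$, and after that time no outside neighbor of $H$ is black.

Later attempts use fresh bits, so with constant probability the process needs at least $K$ rounds on this graph, which has at most $7n_H$ vertices.
We take $\Theta(\log n)$ disjoint copies, with $K=\Theta(\sqrt n/\log^{8.5}n)$, and add isolated vertices.
Then w.h.p.\ at least one copy needs $K$ rounds.
\end{proof}

\subsection{A Vertex That Moves Often}\label{sec:probes}

To prove Theorem~\ref{thm:single}(b), we add a few vertices that take part in many contests of the wave and lose all of them.
Now let $m$ be the smallest power of two that is at least $2^{36}K^2\lambda^{16}$.
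Let $g=\lceil\log(16K\lambda)\rceil$ and $\rho=2^gp$.
Then $g\leq h$ and $\rho\leq1/4$.

Call an index $j\leq K$, and its layer, \emph{special} if $\lambda$ divides $j$.
Call it \emph{ordinary} if neither $j$ nor $j+1$ is special.
Vertices are marked with probability $\rho$ in special layers, $p$ in ordinary layers, and $0$ in the remaining layers.
We add an independent set of \emph{probes} $x_1,\ldots,x_\lambda$.
Each probe is adjacent to all marked vertices.
In addition, for each special $j$, probe $x_a$ is adjacent to the vertices of $L_{j-1}$ that are joined to the $a$-th block of $L_j$.
We prime $H$ artificially as before; the probes are white at time $t_1$ and make no attempt at that time.

\begin{lemma}\label{lem:probegood}
With probability at least $1/2$, the outcome is good and the following hold.
\begin{enumerate}[(P1)]
\item Each block of an ordinary layer $L_j$ contains a marked vertex $v$ with no neighbor in $S_j$ and $\ell(v)\geq D$. The same holds in special layers, with $\ell(v)\geq g+D$.
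\item The first $K$ attempts of each probe have lifetimes less than $g$.
\item For at least half of the special indices $j$, no probe has a neighbor in $S_j$.
\item Each probe has degree at most $m$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:probes}.

\begin{lemma}\label{lem:probes}
If the event in Lemma~\ref{lem:probegood} occurs, then the probes make at least $\lfloor K/\lambda\rfloor/2$ attempts in total.
\end{lemma}
\begin{proof}
We show by induction on $j\leq K$ that there is a wave of length $j$ such that:
\begin{enumerate}[(i)]
\item up to time $t_j$, probes make attempts only at times $t_i$ with $i$ special;
\item all probes are white at time $t_i$, for each $i\leq j$ that is not ordinary.
\end{enumerate}
This is clear for $j=1$. Assume it for some $j<K$.
Unmarked vertices of ordinary layers are not adjacent to probes, so by (ii) the wave is undisturbed.
We extend it by Lemma~\ref{lem:wave}.

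Let $s$ be the largest special index with $s\leq j$, if there is one.
By (ii) and~\eqref{eq:free}, the vertex of $C_s$ from (P1) is free at time $t_s$.
It is adjacent to all probes, so no probe is free during $(t_s,\,t_s+g+D]$.
By (i), (P2) and Lemma~\ref{lem:basic}(b), all probes are white at time $t_s+g$.

We first extend (i).
If $t_j<t_s+g$, we have just seen that no probe is free during $(t_j,t_{j+1}]$.
Otherwise, or if $s$ does not exist, $j$ is not special, and by (i) all probes are white at time $t_j$.
If $j$ is ordinary, the vertex of $C_j$ from (P1) is then free at time $t_j$ and black throughout $(t_j,t_{j+1}]$, so again no probe is free.
If $j+1$ is special, then by the definition of $t_{j+1}$, every probe has a black neighbor in $L_j$ at all times strictly between $t_j$ and $t_{j+1}$.
So (i) holds for $j+1$.

To extend (ii), suppose that $j+1$ is not ordinary.
If $s$ does not exist, no probe has made an attempt before time $t_{j+1}$.
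Otherwise $t_{j+1}-t_s\geq\lambda-1\geq g$, and no probe has made an attempt strictly between $t_s$ and $t_{j+1}$.
In both cases all probes are white at time $t_{j+1}$.
This completes the induction.

Finally, let $j$ be one of the special indices in (P3), and let $C_j$ be the $a$-th block of $L_j$.
Probe $x_a$ has no neighbor in $S_j$, and its neighbors in $L_{j-1}$ lie in $N^+(C_j)$.
By (W2) and (ii), it is free at time $t_j$.
\end{proof}

\paragraph{Putting the Pieces Together.}
The graph has $\Theta(K^3\lambda^{17})$ vertices, and under (G5) and (P4) its maximum degree is $O(K^2\lambda^{17})$.
By Lemmas~\ref{lem:probegood} and~\ref{lem:probes} and averaging, we can fix a graph with this degree bound, the states at time $t_1+1$, and one of the $\lambda$ probes, so that this probe makes $\Omega(K/\lambda^2)$ attempts in expectation.
By~\eqref{eq:moves}, it makes $\Omega(K/\lambda^2)$ moves in expectation.
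We choose $K=\Theta(\min\{\sqrt\Delta/\log^{17/2}\Delta,\ n^{1/3}/\log^{17/3}n\})$ and add isolated vertices; if this minimum is bounded by a constant, the claim is trivial.
Since $\lambda=O(\log\Delta)$ and $\Delta<n$, this proves Theorem~\ref{thm:single}(b).

\appendix
\section*{APPENDIX}

\section{Omitted Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:good}}\label{app:good}

Since $m\leq K^3$, each union bound below is over $K^{O(1)}$ events.
Each event has probability $e^{-\Omega(\lambda)}$, which suffices when $c_0$ is large.

For $i\geq1$ we have $2^{-i}\leq\Pr[\ell(v)\geq i]\leq2^{1-i}$, and for $i\leq h+D$ we have $m2^{-i}\geq\lambda$.
By a Chernoff bound, we may thus assume that for every block $C$ and all $1\leq i\leq h+D$,
\begin{equation}\label{eq:regular}
m2^{-i}/2\leq|\{v\in C\colon\ell(v)\geq i\}|\leq4m2^{-i}.
\end{equation}
Fix such lifetimes.
They determine $Z$ and the sets $S_j$, and they are independent of the edges and marks.
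From~\eqref{eq:regular}, $|Z|\leq4K\lambda m2^{-h}=4K\lambda^22^D$ and $|S_j\setminus Z|\leq\sum_{i\geq2}4\lambda m2^{-i\delta}\leq8\lambda m2^{-2\delta}$.
Therefore
\begin{equation}\label{eq:small}
p\,|Z|\leq2^{28}K\lambda^{15}/m\leq1/16
\qquad\text{and}\qquad
p\,|S_j\setminus Z|\leq8\lambda^22^{D-2\delta}=1/16 .
\end{equation}
So each vertex is clear with probability at least $1-1/4-1/8\geq1/2$, and the same holds for being $u$-clear.

These events are independent for different vertices of a block.
Moreover, whether $v$ is clear is independent of the blocks to which it is joined, and whether it is $u$-clear is independent of the edge $\{u,v\}$.
Thus in each instance of (G1), (G2) and (G4), the number of suitable vertices $v\in C$ is a sum of independent indicators.
By~\eqref{eq:regular}, its mean is at least
\[
m2^{-h-D}/4,\qquad qm2^{-\delta}/4,\qquad\text{and}\qquad pm2^{-D}/4,
\]
respectively.
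All three are equal to $\lambda/4$, so each instance fails with probability at most $e^{-\lambda/4}$.

For (G3), the probability that some $v\in L_j$ with $\ell(v)\geq D$ is joined to a given block of $L_{j+1}$ is at most $4\lambda m2^{-D}q=1/2$.
The $\lambda$ blocks are independent, so (G3) fails for a given $j$ with probability at most $2^{-\lambda}$.

For (G5), a vertex has at most $3\lambda m$ neighbors in its own and the adjacent layers.
The number of its other neighbors is binomial with mean at most $K\lambda mp=2^{13}K\lambda^8\leq\lambda m/6$.
By a Chernoff bound, it exceeds $\lambda m$ with probability at most $2^{-\lambda m}$. \qed

\subsection{Proof of Lemma~\ref{lem:probegood}}\label{app:probes}

As above, fix lifetimes in $H$ that satisfy~\eqref{eq:regular}.
Since $\rho m2^{-g-D}=pm2^{-D}=\lambda$, the argument used for (G4) shows that (P1) fails with probability $o(1)$.
Property (P2) fails with probability at most $K\lambda2^{1-g}\leq1/8$.

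Each vertex of $H$ is adjacent to some probe with probability at most $\max\{\rho,p,\lambda q\}=\rho$.
By~\eqref{eq:small} and $2^g\leq32K\lambda$, the probability that some probe has a neighbor in $Z$ is at most
\[
\rho|Z|\leq2^{33}K^2\lambda^{16}/m\leq1/8 .
\]
For special $j$, the set $S_j\setminus Z$ lies in layers $L_i$ with $2\leq j-i<h\leq\lambda-2$, and these layers are ordinary.
By~\eqref{eq:small}, it contains a neighbor of a probe with probability at most $1/16$.
By Markov's inequality, this happens for more than half of the special indices with probability at most $1/8$.
So (P3) fails with probability at most $1/4$.

Finally, the expected sum of the degrees of the probes is at most $\lambda\rho\cdot K\lambda m=O(K^2\lambda^{10})=o(m)$, so (P4) fails with probability $o(1)$.
Together with Lemma~\ref{lem:good}, the total failure probability is at most $3/8+o(1)$. \qed

\section{Other Related Work}\label{app:related}

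The number of moves is a standard measure in self-stabilization.
With distinct identifiers, Turau's deterministic MIS algorithm~\cite{Turau07} makes $O(n)$ moves under a distributed scheduler.
For anonymous networks, Goles et al.~\cite{GLMRR23} study related finite-state MIS dynamics, and prove logarithmic convergence in a number of cases.
Fast self-stabilizing MIS algorithms for all graphs are known in the beeping model when vertices know bounds on the degrees~\cite{GTZ24}, and in a model with one finite automaton per half-edge~\cite{BEL26}.
Our lower bounds concern the two specific processes of~\cite{GZ23}, and not all algorithms with a constant number of states.

The order $\log\Delta/\log\log\Delta$ also appears in the node-averaged \emph{round} complexity of MIS in the LOCAL model.
An upper bound of this order follows from the algorithm of Bar-Yehuda, Censor-Hillel, Ghaffari and Schwartzman~\cite{BCGS17}, whose analysis likewise balances a large multiplicative step against a small probability of progress.
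Balliu, Ghaffari, Kuhn and Olivetti~\cite{BGKO22} proved a matching lower bound when $\Delta$ is small relative to $n$.
Those results do not bound the moves of the processes studied here, in which a vertex may remain non-stable for polynomially many rounds without moving.

\end{document}
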